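\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, bm, natbib, fullpage}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\cE{\mathcal{E}}
\def\by{\bm{y}}
\def\dat{\bm{y}_{\mathrm{obs}}}
\def\pacc{p_{\mathrm{acc}}}

\title{Recombining Pseudo-Samples \\ in Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging over several pseudo-samples is known not to speed up the Markov chain Monte Carlo version of approximate Bayesian computation (ABC) appreciably. We show that, for data made of independent observations, recombining the pseudo-samples gives an exponential saving. Averaging $M$ of them divides the variance of the likelihood estimate by $M$. Recombining them divides the \emph{logarithm} of its relative second moment by a multiple of $M$. This holds for every such model and every summary statistic, provided that one observation has a bounded effect on the log-kernel. It leads to an exact ABC-MCMC algorithm whose asymptotic variance is comparable to that of the ideal Metropolis--Hastings chain and which uses $O(1+\log(1/\pacc))$ pseudo-samples per iteration, where $\pacc$ is the acceptance probability of rejection ABC. No algorithm can improve on the logarithm in general. For Wasserstein distances and maximum mean discrepancies, each iteration can also be carried out in time polynomial in the sample size.
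\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) carries out inference while using the model only through simulation. Write $\pi$ for a proper prior on the parameter $\theta$, $\dat$ for the data, and $p(\cdot|\theta)$ for the model. A simulated data set $\by\sim p(\cdot|\theta)$ is called a \emph{pseudo-sample}, and a kernel $K(\by)\in[0,1]$ scores its resemblance to $\dat$. The kernel is usually built from a tolerance $\epsilon$ and a discrepancy $D(\by)$, such as the distance between summary statistics of $\by$ and $\dat$. The ABC likelihood, the acceptance probability of rejection ABC, and the target distribution are
\[
\tau(\theta)=\int K(\by)\,p(d\by|\theta),\qquad \pacc=\int\tau\,d\pi,\qquad \pi_K(d\theta)=\frac{\tau(\theta)\,\pi(d\theta)}{\pacc}.
\]

If $\tau$ could be evaluated, one would run the Metropolis--Hastings chain for $\pi_K$ with some proposal $q$. Call this ideal kernel $Q_\infty$. ABC-MCMC \citep{marjoram,ar} replaces $\tau$ by the average of $K$ over $M$ pseudo-samples, which gives a pseudo-marginal kernel $Q_M$. \citet{bpsw} asked whether it pays to bring $Q_M$ closer to $Q_\infty$ by increasing $M$. For the uniform kernel $\mathbf 1_{\{D\le\epsilon\}}$ and nonnegative definite $Q_M$, they proved that the gain is at most a factor of two. \citet{stl} extended this to all averages of unbiased estimators. Thus no choice of $M$ escapes the relative second moment of a single pseudo-sample,
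\[
V(\theta)=\frac{1}{\tau(\theta)^2}\int K(\by)^2\,p(d\by|\theta)\ \le\ \frac1{\tau(\theta)},
\]
which typically grows exponentially with the number of summary statistics.

We show that, for independent data, a different use of the same pseudo-samples reduces this cost to its logarithm. We make two assumptions.
\begin{itemize}
\item[(A1)] Given $\theta$, the components of $\by=(y_1,\dots,y_n)$ are independent.
\item[(A2)] The kernel is \emph{$a$-stable}: it is positive, and $K(\by)\le e^aK(\by')$ whenever $\by$ and $\by'$ differ in one component.
\end{itemize}
The components may be loci, subjects or replicate experiments. They may have different distributions, on arbitrary spaces, with arbitrary dependence on $\theta$. Assumption (A2) concerns only the user's choices. Say that $D$ has \emph{sensitivity} $\Delta$ if changing one component changes $D$ by at most $\Delta$. Then the Laplace kernel $e^{-D/\epsilon}$ is $1$-stable for all $\epsilon\ge\Delta$. The sensitivity is $O(1/n)$ for Lipschitz functions of averages of bounded features, for the Kolmogorov--Smirnov distance, and for Wasserstein distances with bounded cost. In these cases (A2) allows tolerances far below the sampling scale $n^{-1/2}$. The uniform kernel is not stable, and is treated in Corollary~\ref{cor:unif}.

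Under (A1), we can form a new pseudo-sample from $\by^{(1)},\dots,\by^{(M)}$ by taking each component from any one of them. Averaging over all these \emph{recombinations} gives the unbiased estimator
\begin{equation}\label{eq:rec}
\hat\tau_M(\theta)=\frac1{M^n}\sum_{j_1,\dots,j_n=1}^M K\bigl(y_1^{(j_1)},\dots,y_n^{(j_n)}\bigr).
\end{equation}
Its relative second moment is at most $V^{2e^a/M}$ (Theorem~\ref{thm:moment}), whereas that of the plain average is $1+(V-1)/M$.

Algorithm~\ref{alg} uses this estimator and chooses $M$ by itself. It calls two procedures.
\begin{itemize}
\item $\textsc{Draw}_M(\theta)$ simulates $M$ pseudo-samples. It returns their value of \eqref{eq:rec}, together with one recombination chosen with probability proportional to $K$.
\item $\textsc{Refresh}_M(\theta,\by)$ returns the value of \eqref{eq:rec} for $\by$ and $M-1$ new pseudo-samples.
\end{itemize}
For a proposed move from $\theta$ to $\theta'$ we set
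\begin{equation}\label{eq:lambda}
\lambda=\frac{\pi(\theta)q(\theta'|\theta)}{\pi(\theta)q(\theta'|\theta)+\pi(\theta')q(\theta|\theta')},\qquad\lambda'=1-\lambda .
\end{equation}

\begin{algorithm}[h]
From the current state $(\theta,\by)$, generate $\theta'\sim q(\cdot|\theta)$ and set $\ell=1$\;
\Repeat{$\lambda T_0+\lambda'T_0'\ge e^{-\ell}$}{
Double $\ell$ and set $M=\lceil 8e^a\rceil\,\ell$\;
Obtain new pilot estimates $T_0$ and $T_0'$ from $\textsc{Draw}_M(\theta)$ and $\textsc{Draw}_M(\theta')$\;
}
With new simulations, set $T=\textsc{Refresh}_M(\theta,\by)$ and $(T',\by')=\textsc{Draw}_M(\theta')$\;
With probability $\min\{1,\lambda'T'/(\lambda T)\}$ move to $(\theta',\by')$, and otherwise stay at $(\theta,\by)$\;
\caption{One iteration of recombined ABC-MCMC\label{alg}}
\end{algorithm}

Our main result, Theorem~\ref{thm:main}, says that Algorithm~\ref{alg} targets $\pi_K$ exactly, is nearly as accurate per iteration as $Q_\infty$, and uses $O(1+\log(1/\pacc))$ pseudo-samples per iteration. It places no further condition on the prior, the proposal or the model. Proposition~\ref{prop:lower} gives a matching lower bound for all algorithms. These results count pseudo-samples, as \citet{bpsw} do, and so ignore the work of summing \eqref{eq:rec}. Theorem~\ref{thm:poly} shows that this work can be made polynomial for two standard families of discrepancies.

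To our knowledge, the best previous general bound for an exact ABC kernel that inherits the behaviour of $Q_\infty$ is due to \citet{ll}. It does not need (A1), and is of order $1/\pacc$ pseudo-samples per iteration. The estimator \eqref{eq:rec} is not new. It is a multi-sample version of the U-statistics of \citet{hoeffding}. \citet{kcj} study it under the name \emph{product-form estimator} and use it in pseudo-marginal algorithms. They exhibit exponential gains for integrands that factorize over components; see also \citet{ltz}. ABC kernels rarely factorize, and the point of Theorem~\ref{thm:moment} is that they do not need to.

Within ABC, \citet{pe} resample a simulated data set, at the price of a bias. \citet{perm} simulate surplus components and keep the best matching subset, which changes the target and is used to define intermediate distributions. \citet{pek} reduce the cost of rare matches by running Markov chains on the simulator's random inputs, which requires access to those inputs and good mixing of those chains. Assumption (A2) is the condition that defines differential privacy \citep{dwork}. \citet{ju} use it to bound acceptance rates in data augmentation for models with a tractable likelihood.

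\section{Efficiency of Averaging and of Recombination}\label{sec:eff}

Let $H$ be a Markov kernel that is reversible with respect to $\mu$, and let $f\in L^2(\mu)$. Write $v(f)$ for the variance of $f$ under $\mu$. For a stationary chain $X^{(1)},X^{(2)},\dots$ the asymptotic variance is
\[
v(f,H)=\lim_{t\to\infty}\frac1t\,\Var\Bigl(\sum_{s=1}^tf(X^{(s)})\Bigr).
\]
Let $\cE_H(g)=\frac12\int\mu(dx)H(x,dx')\{g(x')-g(x)\}^2$. When $\mu(f)=0$, the spectral theorem gives the standard formula
\begin{equation}\label{eq:var}
v^+(f,H)\equiv v(f,H)+v(f)=2\sup_{g\in L^2(\mu)}\bigl\{2\mu(fg)-\cE_H(g)\bigr\},
\end{equation}
in which both sides may be infinite. Equivalently, $v^+(f,H)/2$ is the least $C$ such that $\mu(fg)^2\le C\,\cE_H(g)$ for all $g$. If $H$ is nonnegative definite, then $v(f)\le v(f,H)$, so $v^+(f,H)$ and $v(f,H)$ are within a factor of two.

Following \citet{bpsw}, we define the running time $C^{\mathrm{ser}}_{f,H,\delta}$ needed to reach variance $\delta$ as $v(f,H)/\delta$ times the number of pseudo-samples per iteration. When that number is random, we use its mean at stationarity. Below, $f$ always depends on $\theta$ alone.

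We first record what averaging costs. This needs neither (A1) nor (A2).

\begin{prop}\label{prop:avg}
For every proposal $q$, every $M\in\mathbb N$ and every $f\in L^2(\pi_K)$ with $\pi_K(f)=0$,
\[
M\,v^+(f,Q_M)\ \ge\ \bigl\{\pi_K\bigl(|f|\sqrt V\bigr)\bigr\}^2 .
\]
\end{prop}

\begin{proof}
Let $W$ be the average of $K$ over $M$ pseudo-samples at $\theta$, divided by $\tau(\theta)$. Then $\E_\theta W^2\ge V(\theta)/M$. View $Q_M$ as a chain on pairs $(\theta,W)$; its stationary law weights the distribution of $W$ by $W$. Let $\nu$ be the law of the proposed parameter at stationarity, and identify $\pi_K$ and $\nu$ with their densities under a common dominating measure.

Reversibility, the inequality $(g-g')^2\le2g^2+2g'^2$, and the fact that acceptance probabilities are at most one give $\cE_{Q_M}(g)\le2\int\nu\,\E_\theta[g(\theta,W)^2]$. So by \eqref{eq:var}, for bounded $g$,
\[
v^+(f,Q_M)\ge4\int\E_\theta\bigl[\pi_KfWg-\nu g^2\bigr].
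\]
Take $g$ to be $\pi_KfW/(2\nu)$ clipped to $[-c,c]$, with $0/0=0$, and let $c\to\infty$. By monotone convergence, $v^+(f,Q_M)\ge\int\pi_K^2f^2\,\E_\theta[W^2]/\nu$. Since $\int\nu=1$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Averaging therefore costs at least about $V$ pseudo-samples for each effective sample. The next result shows that recombination makes the likelihood estimate accurate with about $\log V$ of them.

\begin{thm}\label{thm:moment}
Assume (A1) and (A2). For every $\theta$ and every $M\ge e^a$,
\begin{equation}\label{eq:moment}
\frac{\E[\hat\tau_M(\theta)^2]}{\tau(\theta)^2}\ \le\ V(\theta)^{2e^a/M}\ \le\ \tau(\theta)^{-2e^a/M}.
\end{equation}
For every $M\ge1$, the left side is also at most $\{1+\sinh^2(a/2)/M\}^n$.
\end{thm}

\noindent The last bound does not involve the model. For the Laplace kernel with sensitivity $1/n$ and $\epsilon\ge1/n$, it shows that $M=\lceil1/(n\epsilon^2)\rceil$ gives relative variance below one. So $n+\epsilon^{-2}$ simulated observations suffice, however many summary statistics there are.

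The proof, in Appendix~\ref{app:proofs}, is a hypercontractivity argument using the two-function induction found in \citet{odonnell}. General product spaces are not hypercontractive, and stability is what repairs this. \citet{bl} and \citet{sty} obtain logarithmic Sobolev inequalities from similar restrictions on the function.

Theorem~\ref{thm:moment} does not by itself give a fast chain, since the $M$ suggested by \eqref{eq:moment} is unknown and is largest at poor proposals. Algorithm~\ref{alg} deals with both points by adapting $M$ to the pair $(\theta,\theta')$ in a symmetric way. Denote its transition kernel by $Q_\star$, and let
\[
\bar\pi(d\theta,d\by)=\pi(d\theta)\,p(d\by|\theta)\,K(\by)/\pacc ,
\]
whose $\theta$-marginal is $\pi_K$.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $q$ be any proposal. Then $Q_\star$ is reversible with respect to $\bar\pi$, and for every $f\in L^2(\pi_K)$,
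\begin{equation}\label{eq:main}
v(f,Q_\star)\le4\,v(f,Q_\infty)+3\,v(f).
\end{equation}
At stationarity, the expected number of pseudo-samples per iteration is at most $324\,e^a\{1+\log(1/\pacc)\}$. Consequently
\[
C^{\mathrm{ser}}_{f,Q_\star,\delta}\ \le\ 1296\,e^a\Bigl(1+\log\frac1{\pacc}\Bigr)\frac{v^+(f,Q_\infty)}{\delta}.
\]
\end{thm}

\noindent The logarithm cannot be replaced by a function of smaller order. This is so even for methods that are biased, adaptive, or not based on Markov chains.

\begin{prop}\label{prop:lower}
For every $n\ge1$ and $0<\delta\le10^{-5}$ there are a prior, a $1$-stable kernel, an indicator function $f$, and two models satisfying (A1), with the following properties. Both models have $2^{-n}\le\pacc\le(3/4)^n$. Under the first, $Q_\infty$ with $q=\pi$ produces independent samples. Any algorithm that sees the model only through pseudo-samples, and that estimates $\pi_K(f)$ with mean squared error at most $\delta$ under both models, draws on average at least
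\[
\frac{n}{5000\,\delta}\ \ge\ \frac{\log(1/\pacc)}{5000\,\delta}
\]
pseudo-samples under the first.
\end{prop}

We now return to the uniform kernel. Let $D$ have sensitivity $\Delta$. Write $p_\epsilon>0$, $\pi_\epsilon$ and $Q^\epsilon_\infty$ for the acceptance probability, the target and the ideal chain that belong to $\mathbf 1_{\{D\le\epsilon\}}$ and $q$. The kernel
\begin{equation}\label{eq:soft}
K(\by)=\exp\{-\max(D(\by)-\epsilon,0)/\Delta\}
\end{equation}
is $1$-stable. Run Algorithm~\ref{alg} with this kernel and with the proposal that stays put with probability $1/2$ and otherwise uses $q$. Keep only the iterations at which $D(\by)\le\epsilon$. Under $\bar\pi$ this event has probability $1/B$, where $B=\pacc/p_\epsilon$, and given the event $\theta$ has law exactly $\pi_\epsilon$. By the delta method, the asymptotic variance of the average of $f$ over the kept iterations, per iteration of the full chain, is
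\[
\sigma_\epsilon^2(f)=B^2\,v(F,Q_\star),\qquad F(\theta,\by)=\{f(\theta)-\pi_\epsilon(f)\}\mathbf 1_{\{D(\by)\le\epsilon\}} .
\]
Since $\pacc\ge p_\epsilon$, an iteration uses $O(1+\log(1/p_\epsilon))$ pseudo-samples on average.

\begin{cor}\label{cor:unif}
Assume (A1). If $|f-\pi_\epsilon(f)|\le1$, then
\[
\sigma_\epsilon^2(f)\le16B\,v^+(f,Q_\infty^\epsilon)+64B^2 .
\]
Moreover, for any $\epsilon_0$ we have $B\le2$ for all $\epsilon\ge\epsilon_0$ outside a set of Lebesgue measure at most $2\Delta\log(1/p_{\epsilon_0})$.
\end{cor}

It remains to account for the time spent on the $M^n$ recombinations. We do this for the optimal transport cost and the maximum mean discrepancy (MMD), introduced to ABC by \citet{bernton} and \citet{park} respectively:
\[
D_{\mathrm W}(\by)=\min_{\sigma}\frac1n\sum_{i=1}^nc(y_{\sigma(i)},y_{\mathrm{obs},i}),\qquad
D_{\mathrm{MMD}}(\by)=\Bigl\|\frac1n\sum_{i=1}^n\{\phi(y_i)-\phi(y_{\mathrm{obs},i})\}\Bigr\| .
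\]
Here $\sigma$ ranges over permutations, and $c$ is any cost with values in $[0,1]$. When $c$ is a metric, $D_{\mathrm W}$ is the Wasserstein distance. The map $\phi$ takes values in the unit ball of a Hilbert space, and is accessed through $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$. With the Laplace kernel, $\pi_K$ is a coarsened posterior in the sense of \citet{md}.

\begin{thm}\label{thm:poly}
Suppose that the $n\ge2$ observations are i.i.d.\ given $\theta$, that $K=e^{-D/\epsilon}$, and that one of the following holds:
\begin{itemize}
\item[(a)] $D=D_{\mathrm W}$ and $\epsilon\ge1/n$;
\item[(b)] $D=D_{\mathrm{MMD}}$, the kernel $A\kappa(x,x')-\kappa(x,x')^2$ is nonnegative definite for some $A\ge1$, and $\epsilon\ge\sqrt A/n$;
\item[(c)] $D=D_{\mathrm{MMD}}$ and $\epsilon\ge n^{-3/4}$.
\end{itemize}
Then there is a version of Algorithm~\ref{alg} that satisfies all conclusions of Theorem~\ref{thm:main} with $a=2$, and in which every iteration takes a number of operations bounded by a fixed polynomial in $n$.
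\end{thm}

\noindent An operation is an arithmetic step, an evaluation of an elementary function or of $c$, $\kappa$ or $\lambda$, or a draw from the uniform distribution, the proposal or the model. The polynomial does not depend on the model or on the dimension of the observations, and the chain is still exact. The proof is in Appendix~\ref{app:poly}.

Condition (b) holds with $A=2$ for $\kappa(x,x')=e^{-b\|x-x'\|}$ on $\mathbb R^d$, for all $b>0$ and all $d$. Indeed, the Fourier transform of this kernel is $C_d\,b\,(b^2+\|\omega\|^2)^{-(d+1)/2}$, which at most doubles when $b$ is doubled.

\subsection{A multinomial example}

We illustrate the gap between Proposition~\ref{prop:avg} and Theorem~\ref{thm:main} in a model where both can be evaluated. Each observation falls into one of $k\ge2$ cells, and the vector $\theta$ of cell probabilities has the uniform prior on the simplex. Let $s_1,\dots,s_k\ge1$ be the observed counts, let $N_1,\dots,N_k$ be the counts in a pseudo-sample, and take
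\[
K(\by)=\exp\Bigl(-\frac12\sum_j|N_j-s_j|\Bigr).
\]
This is case (a) of Theorem~\ref{thm:poly}, with the $0$--$1$ cost and $\epsilon=1/n$.

Every count vector has prior predictive probability $u=\binom{n+k-1}{k-1}^{-1}$. Since $\sum_{x\in\mathbb Z}e^{-|x|/2}<\sqrt{17}$, we have $u\le\pacc\le17^{k/2}u$. Let $P(\theta)$ be the probability of the observed counts, so that $\int P\,d\pi=u$. Stirling's formula gives $\max P\le e\sqrt n\prod_j(2\pi s_j)^{-1/2}$. Using $\tau^2V\ge P$,
\[
\pi_K(\sqrt V)^2\ \ge\ \Bigl(\frac1{\pacc}\int\sqrt P\,d\pi\Bigr)^2\ \ge\ \frac{u^2}{\pacc^2\max P}\ \ge\ \frac1{e\sqrt n}\prod_{j=1}^k\frac{\sqrt{s_j}}7 .
\]

Suppose that every $s_j$ equals $100$, and let $f=\pm1$ have posterior mean zero. By Proposition~\ref{prop:avg},
\[
M\,v^+(f,Q_M)\ge\frac{(10/7)^k}{10e\sqrt k}
\]
for every $M$ and every proposal, including the perfect independence proposal $q=\pi_K$. For that proposal $Q_M$ is an independence sampler, hence nonnegative definite, so its running time is exponential in $k$. With the same proposal, Theorem~\ref{thm:main} gives $v(f,Q_\star)\le7$ with $O(k)$ pseudo-samples per iteration. By Theorem~\ref{thm:poly}, the total work per iteration can be made polynomial in $k$.

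\section{Discussion}

\citet{bpsw} attributed the different behaviour of ABC-MCMC and particle MCMC to the interaction between particles. Our results show that, for independent observations, the pseudo-samples can be made to interact after they have been simulated. The kernel need not factorize, and the simulator remains a black box. A single pseudo-sample is nearly optimal among averages, but it can be exponentially far from optimal among algorithms.

The results have several limits. For a general stable kernel, and for the uniform kernel in Corollary~\ref{cor:unif}, we bound the number of simulations but not the number of kernel evaluations. The constants have not been optimized. The polynomial in Theorem~\ref{thm:poly} has high degree, so that theorem establishes tractability and leaves a practical implementation open. Like the running times of \citet{bpsw}, ours are asymptotic and ignore burn-in. Finally, some assumption such as (A2) is needed, because any model satisfies (A1) with $n=1$, and then \eqref{eq:rec} is the plain average.

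The most useful extension would be to dependent data. Trajectories of a Markov chain can be recombined at the times when they meet, but the induction behind Theorem~\ref{thm:moment} does not apply to them as it stands.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Fix $\theta$. Expanding the square in \eqref{eq:rec} gives $\E[\hat\tau_M^2]=\E[K(Y)K(Y')]$, where the pairs $(Y_i,Y_i')$ are independent and $Y\sim p(\cdot|\theta)$. Each $Y_i'$ equals $Y_i$ with probability $1/M$, and is otherwise an independent copy of it. Let $r=1+e^a/M\in(1,2]$. We claim that for all $a$-stable functions $g$ and $h$,
\begin{equation}\label{eq:hyper}
\E[g(Y)h(Y')]\le\|g\|_r\|h\|_r ,
\end{equation}
with norms taken under $p(\cdot|\theta)$.

Suppose first that $n=1$. Scale so that $\E g=\E h=1$; then $0<g,h\le e^a$. On $(0,e^a]$ the second derivative of $x^r$ is at least $r(r-1)e^{-a}=r/M$. Taylor's formula at $x=1$ therefore gives $\E g^r\ge1+r\Var(g)/(2M)$. Since $2/r\ge1$, Bernoulli's inequality yields $\|g\|_r^2\ge1+\Var(g)/M$, and likewise for $h$. By the Cauchy--Schwarz inequality,
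\begin{equation}\label{eq:one}
\E[g(Y)h(Y')]=1+\frac{\mathrm{Cov}(g,h)}M\le\Bigl(1+\frac{\Var(g)}M\Bigr)^{1/2}\Bigl(1+\frac{\Var(h)}M\Bigr)^{1/2},
\end{equation}
which proves \eqref{eq:hyper}.

For $n>1$, condition on the first $n-1$ pairs and apply the case $n=1$ to the last pair. This bounds the left side of \eqref{eq:hyper} by $\E[g_1(Y_{1:n-1})h_1(Y'_{1:n-1})]$, where $g_1(y_{1:n-1})=\|g(y_{1:n-1},\cdot)\|_r$ and $h_1$ is defined likewise. The functions $g_1$ and $h_1$ are $a$-stable, and have the same $L^r$ norms as $g$ and $h$. So \eqref{eq:hyper} follows by induction.

By H\"older's inequality, $\E K^r\le(\E K)^{2-r}(\E K^2)^{r-1}=\tau^rV^{r-1}$. Since $V\ge1$,
\[
\E[\hat\tau_M^2]\le\|K\|_r^2\le\tau^2V^{2(r-1)/r}\le\tau^2V^{2e^a/M}.
\]

For the last assertion, return to $n=1$ and let $b=\inf g$. Then $\Var(g)\le(e^ab-1)(1-b)\le\sinh^2(a/2)$. Hence \eqref{eq:one} gives $\E[g(Y)h(Y')]\le\{1+\sinh^2(a/2)/M\}\|g\|_1\|h\|_1$, and the same induction applies with $L^1$ norms.
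\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the symmetric measure $\pi(d\theta)q(d\theta'|\theta)+\pi(d\theta')q(d\theta|\theta')$, which has mass $2$. Then $\lambda$ in \eqref{eq:lambda} is the density of $\pi(d\theta)q(d\theta'|\theta)$ with respect to $m$. For a proposal without a density we take this as the definition, choosing a version with $\lambda(\theta',\theta)=1-\lambda(\theta,\theta)$. Write $\tau=\tau(\theta)$ and $\tau'=\tau(\theta')$, and set
\[
\bar\tau=\lambda\tau+\lambda'\tau',\qquad L=\log(1/\bar\tau),\qquad x=\lambda\tau/\bar\tau,\qquad x'=1-x .
\]

Let $(T,Y)=\textsc{Draw}_M(\theta)$ and $T_{\by}=\textsc{Refresh}_M(\theta,\by)$. We use only two properties of these procedures:
\begin{align}
\int K(\by)\,\E[h(T_{\by},\by)]\,p(d\by|\theta)&=\E[T\,h(T,Y)]\quad\text{for all measurable }h\ge0,\label{eq:P1}\\
\E[T^2]&\le1.02\,\tau^{2-2e^a/M}.\label{eq:P2}
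\end{align}
To check \eqref{eq:P1}, note that its right side is the average of $\E[K(\bm z)h(\hat\tau_M,\bm z)]$ over the $M^n$ recombinations $\bm z$. Permuting the $M$ simulated values of any one component changes neither $\hat\tau_M$ nor the joint law of the simulations. So every term equals the one with $\bm z=\by^{(1)}$, which is the left side. Taking $h=1$ gives $\E T=\tau$. Property \eqref{eq:P2} follows from Theorem~\ref{thm:moment}.

The factor $1.02$ leaves room for Appendix~\ref{app:poly}. For the same reason, we allow the pilot loop to be cut off at a fixed stage $\ell_{\max}$ with $e^{-\ell_{\max}}\le\inf K$, so that $\ell_{\max}\ge L$.

\medskip\noindent\emph{The pilot loop.} At stage $\ell$ put $\beta=1/(4\ell)$, which is at least $2e^a/M$. Let $W$ and $W'$ be independent estimates from $\textsc{Draw}_M$ at $\theta$ and $\theta'$, divided by $\tau$ and $\tau'$. By \eqref{eq:P2},
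\begin{equation}\label{eq:W2}
\E W^2\le1.02\,\tau^{-\beta},\qquad\E W'^2\le1.02\,\tau'^{-\beta}.
\end{equation}
The pilot statistic is distributed as $\bar\tau(xW+x'W')$. Let $c=1.02\,e^{\beta L}$. Since $\tau\ge x\bar\tau$, and by the inequality of arithmetic and geometric means,
\[
x^2\,\E W^2\le c\,x^{2-\beta}\le c\,(x^2+\beta xx').
\]
Adding the same bound for $W'$,
\[
\Var(xW+x'W')\le(c-1)(x^2+x'^2)+2c\beta xx'\le\max(c-1,c\beta).
\]
Suppose that $\ell\ge2(L+1)$. Then $\beta\le1/8$ and $c\le1.02\,e^{1/8}<1.16$, so this variance is at most $0.16$. Also $e^{-\ell}\le e^{-2}\bar\tau$. By Chebyshev's inequality, the loop continues past such a stage with conditional probability at most $0.16/(1-e^{-2})^2<1/4$.

Let $\ell_0<4(L+1)$ be the first stage with $\ell_0\ge2(L+1)$, and let $\hat\ell$ be the stage at which the loop ends. Then $\mathbb P(\hat\ell\ge2^j\ell_0)\le4^{-j}$, and so
\begin{equation}\label{eq:late}
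\E\hat\ell\le\ell_0\Bigl(1+\sum_{j\ge1}2^{j-1}4^{-j}\Bigr)\le6(L+1).
\end{equation}
By Markov's inequality, the loop ends at a given stage $\ell<L/2$ with probability at most $e^{\ell-L}\le e^{-\ell}$. Hence
\begin{equation}\label{eq:early}
\mathbb P(\hat\ell\ge L/2)\ge1-e^{-2}-e^{-4}-e^{-8}-\dots>0.845 .
\end{equation}

\medskip\noindent\emph{Cost.} The pilots use fewer than $4\lceil8e^a\rceil\hat\ell$ pseudo-samples, and the final step uses fewer than $2\lceil8e^a\rceil\hat\ell$. By \eqref{eq:late}, the expected total given $(\theta,\theta')$ is at most $324\,e^a(L+1)$. At stationarity $(\theta,\theta')$ has law $\lambda\tau\,m/\pacc$. By the symmetry of $m$,
\[
\E[1/\bar\tau]=\frac1{\pacc}\int x\,dm=\frac1{2\pacc}\int(x+x')\,dm=\frac1{\pacc}.
\]
Jensen's inequality gives $\E L\le\log(1/\pacc)$, which proves the cost bound.

\medskip\noindent\emph{Reversibility.} Let $\omega_M(\theta,\theta')$ be the probability that the loop selects $M$. It is symmetric in $(\theta,\theta')$ and does not depend on $\by$. Let $(T,Y)$ and $(T',Y')$ be independent outputs of $\textsc{Draw}_M$ at $\theta$ and $\theta'$. Start one iteration from $\bar\pi$, and let $h\ge0$ be a function of the current and proposed states. By \eqref{eq:P1}, the expectation of $h$ on the event of acceptance is
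\begin{equation}\label{eq:flux}
\frac1{\pacc}\int\sum_M\omega_M\,\E\Bigl[\min(\lambda T,\lambda'T')\,h\bigl((\theta,Y),(\theta',Y')\bigr)\Bigr]\,dm .
\end{equation}
This is unchanged when the two arguments of $h$ are exchanged. So $Q_\star$ is reversible with respect to $\bar\pi$.

\medskip\noindent\emph{Variance.} Second moments of the weights also govern the pseudo-marginal bounds of \citet{dpdk} and \citet{sherlock}. Here one of the two estimates may be very noisy, so we argue directly, one pair $(\theta,\theta')$ at a time.

Fix $g\in L^2(\bar\pi)$, and let $\bar g(\theta)$ be its conditional mean given $\theta$. Put $W=T/\tau$, $W'=T'/\tau'$ and $X=|g(\theta',Y')-g(\theta,Y)|$. By \eqref{eq:P1},
\[
d(\theta,\theta')\equiv\E[WW'X]=\iint|g(\theta',\by')-g(\theta,\by)|\,\bar\pi(d\by|\theta)\,\bar\pi(d\by'|\theta').
\]
This does not depend on $M$, and it is at least $|\bar g(\theta')-\bar g(\theta)|$. Suppose that $x,x'>0$. We have the identity
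\[
(WW')^2=\min(xW,x'W')\cdot WW'\max(W'/x,W/x').
\]
Applying the Cauchy--Schwarz inequality, and bounding the maximum by the sum, gives
\begin{equation}\label{eq:pair}
\min(x,x')\,d(\theta,\theta')^2\le\Gamma_M\,\E\bigl[\min(xW,x'W')X^2\bigr],
\end{equation}
where
\[
\Gamma_M=\min(1,x/x')\,\E W^2+\min(1,x'/x)\,\E W'^2 .
\]
Now $\min(1,x/x')\le\min(1,2x)\le(2x)^\beta$, and $x/\tau=\lambda e^L$. If the selected stage is at least $L/2$, then $\beta L\le1/2$. In that case \eqref{eq:W2} and concavity give
\[
\Gamma_M\le1.02\,e^{\beta L}\bigl\{(2\lambda)^\beta+(2\lambda')^\beta\bigr\}\le2.04\,e^{1/2}<3.37 .
\]
Multiply \eqref{eq:pair} by $\bar\tau\,\omega_M$, sum over these stages, and integrate with respect to $m$. By \eqref{eq:early}, \eqref{eq:flux} and $3.37/0.845<4$,
\begin{equation}\label{eq:key}
\frac1{2\pacc}\int\min(\lambda\tau,\lambda'\tau')\,d(\theta,\theta')^2\,dm\ \le\ 4\,\cE_{Q_\star}(g).
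\end{equation}
Pairs with $xx'=0$ contribute nothing to the left side, which is at least $\cE_{Q_\infty}(\bar g)$. For centred $f$ we also have $\bar\pi(fg)=\pi_K(f\bar g)$. So \eqref{eq:var} gives $v^+(f,Q_\star)\le4v^+(f,Q_\infty)$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point method. Let $\pi$ be uniform on $\{0,1\}$, let $f(\theta)=\theta$, and let $K(\by)=2^{-\sum_iy_i}$ on $\{0,1\}^n$. In the first model the $y_i$ are independent fair bits for both values of $\theta$. The second model differs only at $\theta=1$, where the bits have mean $1/2+h/n$, with $h=28\sqrt\delta\le1/4$. The claims about $\pacc$ and $Q_\infty$ are immediate.

In the first model $\pi_K(f)=1/2$. In the second, $\tau(1)/\tau(0)=\{1-2h/(3n)\}^n\le e^{-2h/3}$, so
\[
\pi_K(f)\le\tfrac12-\tfrac12\tanh(h/3)\le\tfrac12-h/7=\tfrac12-4\sqrt\delta .
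\]
Consider the event that the estimate is at most $1/2-2\sqrt\delta$. By Chebyshev's inequality, it has probability at most $1/4$ under the first model and at least $3/4$ under the second. By Pinsker's inequality, the Kullback--Leibler divergence of the first law of the algorithm's history from the second is at least $1/2$.

The divergence contributed by one pseudo-sample is at most $-\frac n2\log(1-4h^2/n^2)\le3h^2/n$. By the chain rule, the total divergence is at most $3h^2/n$ times the expected number of pseudo-samples under the first model. That number is therefore at least $n/(6h^2)=n/(4704\,\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Assume that $\pi_\epsilon(f)=0$, so that $\bar\pi(F)=0$. Let $Q_\infty$ be the ideal chain for the kernel \eqref{eq:soft} and the proposal $q$. Apply \eqref{eq:key} to the lazy proposal, and separate its two halves. This gives
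\[
\frac12\,\cE_{Q_\infty}(\bar g)+\frac14\int d(\theta,\theta)^2\,\pi_K(d\theta)\le4\,\cE_{Q_\star}(g).
\]
Since $K\ge\mathbf 1_{\{D\le\epsilon\}}$, we have $\pi_\epsilon\le B\pi_K$ and $\cE_{Q^\epsilon_\infty}(\bar g)\le B\,\cE_{Q_\infty}(\bar g)$. Hence, by \eqref{eq:var},
\[
\bar\pi(F\bar g)^2=\frac{\pi_\epsilon(f\bar g)^2}{B^2}\le\frac{v^+(f,Q_\infty^\epsilon)}{2B^2}\,\cE_{Q^\epsilon_\infty}(\bar g)\le\frac{4v^+(f,Q_\infty^\epsilon)}B\,\cE_{Q_\star}(g).
\]
Since $|F|\le1$, we also have
\[
\bar\pi\bigl(F(g-\bar g)\bigr)^2\le\Bigl(\int d(\theta,\theta)\,\pi_K(d\theta)\Bigr)^2\le16\,\cE_{Q_\star}(g).
\]
Combining these bounds with \eqref{eq:var} gives $v^+(F,Q_\star)\le16v^+(f,Q_\infty^\epsilon)/B+64$, which proves the first claim.

For the second, note that $B=\int_0^\infty e^{-t}(p_{\epsilon+t\Delta}/p_\epsilon)\,dt$. So $B\le2$ unless $\log p_{\epsilon+s}-\log p_\epsilon>s/(2\Delta)$ for some $s>0$. The one-sided maximal inequality of F.~Riesz states that, for a finite measure $\zeta$ on $\mathbb R$ and $c>0$, the set of $\epsilon$ with $\zeta((\epsilon,\epsilon+s])>cs$ for some $s>0$ has Lebesgue measure at most $\zeta(\mathbb R)/c$. Apply it to the Stieltjes measure of $\epsilon\mapsto\log p_\epsilon$ on $(\epsilon_0,\infty)$, whose mass is at most $\log(1/p_{\epsilon_0})$.
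\end{proof}

\section{Analysis of a Polynomial-Time Implementation}\label{app:poly}

We now prove Theorem~\ref{thm:poly}. In each of its cases $K$ is $2$-stable, is symmetric in the observations, and satisfies $K\ge e^{-2n}$.

Pool the observations of $M\ge2$ pseudo-samples as $z_1,\dots,z_N$, where $N=Mn$. For an $n$-subset $S$ of $\{1,\dots,N\}$, write $K(S)$ and $D(S)$ for the values at the corresponding observations. Let $U$ be the average of $K(S)$ over all $n$-subsets. It is also the average of $\hat\tau_M$ over all permutations of the pool, so Jensen's inequality gives
\begin{equation}\label{eq:U}
\E[U^2]\le\E[\hat\tau_M^2].
\end{equation}
We will estimate $U$ without bias by running Markov chains on subsets of the pool, which requires no further simulation from the model.

First we decompose the kernel. Let $\xi(S)=D(S)/\epsilon\in[0,2n]$. In case (a), set $I=1$, $\Psi_1=\xi$ and $g_1=1$. In cases (b) and (c), set $I=2n+1$ and
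\[
\Psi_i=\frac{\xi^2}{2i},\qquad g_i=e^{\Psi_i-\xi}\,\mathbf 1_{\{i-1\le\xi<i\}},\qquad1\le i\le I .
\]
Because $\Psi_i-\xi=(\xi-i)^2/(2i)-i/2$, these satisfy $g_i\le e^{(1-i)/2}$ and $e^{-\Psi_i}\le e^{i/2}K$. So in all three cases the $g_i$ have disjoint supports, and
\begin{equation}\label{eq:dec}
K=\sum_{i=1}^Ig_ie^{-\Psi_i},\qquad(\max g_i)\,e^{-\Psi_i}\le e^{1/2}K,\qquad0\le\Psi_i\le J\equiv2n^2 .
\end{equation}

Let $\mu$ be a strictly positive distribution on $n$-subsets. Its \emph{down-up walk} deletes a uniformly chosen element, and then adds an element with probability proportional to the $\mu$-mass of the resulting set. This walk is $\mu$-reversible and nonnegative definite. For a set $S$ of size $n-2$, the \emph{link} of $S$ is the matrix $G$ indexed by the complement of $S$, with $G_{xy}=\mu(S\cup\{x,y\})$ for $x\ne y$ and $G_{xx}=0$. We use the following published result.

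\begin{lemma}[\citealp{opp,al}]\label{lem:trickle}
Suppose that, for every $S$ of size $n-2$, the random walk with edge weights $G$ has second largest eigenvalue at most $1/n$. Then the down-up walk has spectral gap at least $n^{-2}$.
\end{lemma}

\noindent In detail, Oppenheim's trickling-down theorem gives the eigenvalue bound $1/(j+2)$ for the links of sets of size $j$. The theorem of Alev and Lau then bounds the gap below by $\frac1n\prod_{j=0}^{n-2}\{1-1/(j+2)\}=n^{-2}$.

\begin{lemma}\label{lem:gap}
In each case of Theorem~\ref{thm:poly}, for every pool, every $i$ and every $b\in[0,1]$, the down-up walk for $\mu\propto e^{-b\Psi_i}$ has spectral gap at least $n^{-2}$.
\end{lemma}

\noindent Case (a) rests on two known facts: optimal assignment costs form a valuated matroid, and valuated matroids give Lorentzian polynomials \citep{bh}, to which the sampling theory of \citet{alov} applies. We include a direct proof. The positivity used in case (b) appears in work of \citet{kko} on continuum gases.

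\begin{proof}
Fix a link $G$. By Lemma~\ref{lem:trickle} and the Courant--Fischer theorem, it suffices to find a hyperplane of vectors $u$ on which
\begin{equation}\label{eq:link}
u^{\mathsf T}Gu\le\frac1n\sum_{x,y}G_{xy}u_x^2 .
\end{equation}

\emph{Case (a).} Let $x,y,z,o$ be distinct elements outside $S$. Take optimal matchings of $S\cup\{x,y\}$ and of $S\cup\{z,o\}$ to the observed data. In their union, follow the alternating path that starts at $x$. It always returns to the pool along an edge of the second matching, so it ends at $z$ or at $o$. Exchange the two matchings along this path. The total cost is unchanged, and the new matchings cover either $S\cup\{z,y\}$ and $S\cup\{x,o\}$, or $S\cup\{o,y\}$ and $S\cup\{x,z\}$. Therefore
\[
G_{xy}G_{zo}\le\max(G_{zy}G_{xo},\,G_{oy}G_{xz}).
\]

Fix $o$, and put $\rho(x,y)=G_{xy}/(G_{ox}G_{oy})$ for $x,y\ne o$. The last display says that $\rho(x,y)\le\max\{\rho(z,y),\rho(x,z)\}$. So $\rho\le t$ is an equivalence relation for each $t\ge0$; let $\mathcal C_t$ be its set of classes. Write $s_x=G_{ox}u_x$. On the hyperplane $\sum_{x\ne o}s_x=0$,
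\[
u^{\mathsf T}Gu=\sum_{x,y\ne o}s_xs_y\,\rho(x,y)=-\int_0^\infty\sum_{C\in\mathcal C_t}\Bigl(\sum_{x\in C}s_x\Bigr)^2dt\le0 .
\]

\emph{Case (b).} Expanding the squared norm in $\Psi_i$ gives $G_{xy}=w_xw_ye^{-\gamma\kappa_{xy}}$ for $x\ne y$. Here the $w_x$ are positive, $\kappa_{xy}=\kappa(z_x,z_y)$, and $\gamma=b/(in^2\epsilon^2)$. Write $s_x=w_xu_x$, and consider the hyperplane $\sum_xs_x=0$.

Take powers and exponentials of $\kappa$ entrywise. By the Schur product theorem, $0\preceq\kappa^j\preceq A^{j-1}\kappa$ for $j\ge1$. Since $\gamma A\le1$,
\[
1-e^{-\gamma\kappa}\succeq\gamma\kappa-\sum_{j=2,4,\dots}\frac{\gamma^j\kappa^j}{j!}\succeq(2-\cosh1)\,\gamma\kappa\succeq0 .
\]
Adding the nonnegative diagonal terms to $u^{\mathsf T}Gu$, we obtain
\[
u^{\mathsf T}Gu\le\sum_{x,y}s_xs_ye^{-\gamma\kappa_{xy}}=-\sum_{x,y}s_xs_y(1-e^{-\gamma\kappa_{xy}})\le0 .
\]

\emph{Case (c).} Use the same notation and hyperplane. Now $\gamma\le n^{-1/2}$. For $|t|\le1$ we have $0\le e^{-t}-1+t\le t^2e^{-t}$, because $1-(1-t)e^t=\sum_{j\ge2}(j-1)t^j/j!\le t^2$. Hence
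\[
u^{\mathsf T}Gu\le\sum_{x\ne y}s_xs_y(1-\gamma\kappa_{xy})+\gamma^2\sum_{x,y}G_{xy}|u_xu_y| .
\]
Adding its nonnegative diagonal terms shows that the first sum is at most $-\gamma\sum_{x,y}s_xs_y\kappa_{xy}\le0$. The second term is at most the right side of \eqref{eq:link}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We build versions of \textsc{Draw} and \textsc{Refresh} from annealed importance sampling \citep{neal}, and verify \eqref{eq:P1} and \eqref{eq:P2}.

\medskip\noindent\emph{One run.} Fix the pool and an index $i$, and drop $i$ from the notation. Let $Z_b$ be the average of $e^{-b\Psi}$ over $n$-subsets, and let $\mu_b\propto e^{-b\Psi}$. For $1\le j\le J$, let $\Pi_j$ consist of $t=\lceil n^2(J+n\log N+\log J)\rceil$ steps of the down-up walk for $\mu_{j/J}$. Every set has $\mu_{j/J}$-mass at least $e^{-J}N^{-n}$. So Lemma~\ref{lem:gap} and the spectral decomposition give
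\begin{equation}\label{eq:mix}
\frac{\Pi_j(S,S')}{\mu_{j/J}(S')}\le1+e^JN^n(1-n^{-2})^t\le1+\frac1J .
\end{equation}
A \emph{forward run} draws $S_0$ uniformly, and then $S_j\sim\Pi_j(S_{j-1},\cdot)$ for $j=1,\dots,J$. A \emph{backward run} starts from a given $S_J$, and draws $S_{j-1}\sim\Pi_j(S_j,\cdot)$ for $j=J,\dots,1$. The weight of either run is
\[
w=g(S_J)\prod_{j=0}^{J-1}e^{-\Psi(S_j)/J}.
\]
Detailed balance for each $\Pi_j$ gives
\begin{equation}\label{eq:rev}
w\prod_{j=1}^J\Pi_j(S_{j-1},S_j)=g(S_J)e^{-\Psi(S_J)}\prod_{j=1}^J\Pi_j(S_j,S_{j-1}).
\end{equation}
In particular, a forward run has $\E w=Z_1\mu_1(g)$. By \eqref{eq:mix},
\[
\E w^2\le e\,\mu_1(g^2)\prod_{j=0}^{J-1}\frac{Z_{(j+2)/J}}{Z_{j/J}}=e\,\mu_1(g^2)\frac{Z_1Z_{1+1/J}}{Z_0Z_{1/J}}\le e^2Z_1^2\,\mu_1(g^2),
\]
since $Z_0=1$, $Z_{1/J}\ge e^{-1}$ and $Z_{1+1/J}\le Z_1$. By \eqref{eq:dec}, $Z_1\max g\le e^{1/2}U$. Therefore
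\begin{equation}\label{eq:w2}
\E w^2\le e^{5/2}\,U\,\E w .
\end{equation}

\medskip\noindent\emph{The procedure $\textsc{Draw}_M(\theta)$.} Simulate a pool, and make $625$ independent forward runs for each $i\le I$. Let $T$ be the sum of all their weights, divided by $625$. Select one run with probability proportional to its weight, and let $Y$ list the observations in its final set in uniformly random order. If $T=0$, let $Y$ be arbitrary.

Given the pool, $T$ has mean $U$ by \eqref{eq:dec}. By \eqref{eq:w2}, its variance is at most $e^{5/2}U^2/625<0.02\,U^2$. Together with \eqref{eq:U} and Theorem~\ref{thm:moment}, this proves \eqref{eq:P2}.

\medskip\noindent\emph{The procedure $\textsc{Refresh}_M(\theta,\by)$.} Place $y_1,\dots,y_n$ at distinct, uniformly chosen positions of the pool, and fill the other positions from $M-1$ new pseudo-samples. Let $S$ be the set of positions of $\by$, and let $i$ be the unique index with $g_i(S)>0$. Choose one of the $625$ runs for $i$ uniformly, and generate it backward from $S$. Generate all other runs forward. Return $T$, computed as before, which is now positive.

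To verify \eqref{eq:P1}, write $\E[T\,h(T,Y)]$ as $1/625$ times the sum over runs of $\E[w\,h(T,Y_{\mathrm{run}})]$. Here $w$ is the weight of the run, and $Y_{\mathrm{run}}$ is its final set in random order. By \eqref{eq:rev}, in each term we may replace that run by a backward run from a uniform set $S$, if we also replace the factor $w$ in front of $h$ by $g_i(S)e^{-\Psi_i(S)}$. By \eqref{eq:dec}, this factor is $K(S)$ for one value of $i$ and zero for the others. Finally, a uniform $n$-subset of the pool, in random order, has law $p(\cdot|\theta)$ and is independent of its positions and of the remaining observations. The sum is therefore the left side of \eqref{eq:P1}.

\medskip\noindent\emph{Operation count.} Cut off the pilot loop at the first stage $\ell\ge2n$. The proof of Theorem~\ref{thm:main} allows this, because $K\ge e^{-2n}$, so all conclusions of that theorem hold. Now $M=O(n)$ and $N=O(n^2)$ in every iteration, and there are $O(\log n)$ calls to the two procedures. Each call makes $625\,IJt$ down-up steps, and each step evaluates $D$ at most $N$ times. One evaluation takes $O(n^3)$ operations, using the Hungarian algorithm for $D_{\mathrm W}$. The total is bounded by a fixed polynomial in $n$.
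\end{proof}

\end{document}
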